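# Size generalization for greedy partitioning is one-sided

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to choose between heuristics for a large instance is to try them on a random subsample. Chatziafratis, Karmarkar, Li and Vitercik call the property that justifies this *size generalization*. They state that it holds for the random-order Greedy max-cut algorithm on every graph, with a sample of constant size. We determine what a subsample actually reveals about Greedy. First, its normalized performance is nondecreasing in the sample size, up to an error of optimal order. This holds for a broad class of partitioning objectives. Second, nothing more is true: every nondecreasing curve with values in $[1/2,1]$ is approximately the fraction of edges that Greedy cuts on subsamples of some dense graph. In particular, the stated theorem is false. Third, no other predictor does better. Estimating Greedy's cut on a dense graph within any factor below 2 takes $\Omega(n^2/\log^6 n)$ adjacency queries, and so does choosing between Greedy and Goemans–Williamson. The factor 2 is optimal, and the query bound is optimal up to the logarithm.

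## 1 Introduction

*Data-driven algorithm selection* picks a heuristic by measuring how each candidate performs on instances from the application at hand [13]. These measurements are expensive, so practitioners often make them on scaled-down instances. Chatziafratis, Karmarkar, Li and Vitercik [7] began the theory of this shortcut, which they named *size generalization*. Their max-cut application is the choice between Greedy and the Goemans–Williamson (GW) algorithm [10].

For the *optimum*, the power of subsampling is now understood: $\Theta(\epsilon^{-2})$ random vertices determine the max-cut value to within $\epsilon n^2$ [4, 5, 14]. Algorithm selection needs a different number, namely the value that a particular heuristic will reach.

**Question 1.** What does a small part of an instance reveal about the performance of a given heuristic on the whole instance?

Greedy is the basic test case. It is among the simplest max-cut heuristics, and it is the only algorithm for which [7] claims a constant sample size with no assumption on the input. We answer Question 1 for Greedy. A subsample gives a lower bound on its performance, and in the worst case it gives nothing else.

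### 1.1 Our contributions

Let $g_G(t)$ be the fraction of edges that Greedy cuts, in expectation, on a random sample of about $t$ vertices of $G$. We call $g_G$ the *scaling curve* of $G$.

**A guarantee that always holds.** In Section 2 we show that $g_G$ is nondecreasing up to an error $2\pi/\sqrt{d}$, where $d$ is the average degree of the smaller sample (Theorem 2.1). The theorem also covers weighted max-$k$-cut and correlation clustering, with no dependence on the number of parts.

**A characterization of scaling curves.** In Section 3.1 we prove the converse. Every nondecreasing function with values in $[1/2,1]$ is the scaling curve of a dense unweighted graph, up to a small error in value and a constant factor in $t$ (Theorem 3.1). For example, Greedy may cut 99% of the edges of $G$, but at most 51% on samples of every size from a constant to a constant fraction of $n$.

**Arbitrary predictors and algorithm selection.** One could hope to extrapolate the curve, reweight the sample, or build a better proxy instance. Section 3.2 rules out all such methods: beating the trivial factor 2 requires $\Omega(n^2/\log^6 n)$ adaptive adjacency queries (Theorem 3.3). Thus the NP-hard optimum can be estimated from a constant number of entries, while the output of a linear-time heuristic needs a nearly quadratic number. Section 3.3 derives the same bound for selecting between Greedy and GW (Theorem 3.4).

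*Comparison to the Greedy theorem of [7].* That theorem asserts that Greedy's expected cut densities on $G$ and on $t\ge\epsilon^{-2}$ random vertices differ by $O(\epsilon+\log(t)/\sqrt n)$. Corollary 3.2 disproves it. Its proof treats a one-step estimate of Mathieu and Schudy [16] as an equality, but the estimate holds in one direction only. Theorem 2.1 identifies the missing term. Our counterexample does not concern the other theorems of [7].

### 1.2 Additional related work

Estimating the max-cut value from a sample goes back to [1, 11], and Barak et al. [2] treat the values of relaxations. Neither line of work determines what a heuristic outputs. The outputs of random greedy independent set and matching *can* be estimated with sublinearly many queries [3, 17, 19]. Theorem 3.3 shows that random greedy max-cut behaves differently.

Theorem 2.1 uses the fictitious cut of [16], and for dense max-cut a one-sided bound of this kind is implicit in their analysis. We add the regret identity, general weights, and an arbitrary number of parts. Costello, Shapira and Tetali [8] showed that a random order does not improve Greedy's worst-case ratio of $1/2$. Our graphs keep Greedy at that ratio until a prescribed sample size and then let it reach the optimum.

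Greedy is a noisy form of fictitious play [6], which is known to have long plateaus in potential games [18]. Our plateaus must also survive sampling noise and a random start. The timer that achieves this combines Granovetter's threshold model [12] with the slow relaxation of generalized Pólya urns [9, 15].

### 1.3 General notation

Greedy processes the vertices in uniformly random order. It puts each on the side that cuts more edges to earlier vertices. Ties are broken by independent coins of any fixed bias, which includes always choosing the same side. We write $\mathrm{Gr}(G)$ for the expected size of the resulting cut.

Let $G=(V,E)$ have $n$ vertices. For $0<t\le n$, the sample $S_t$ contains each vertex independently with probability $t/n$, and
$$g_G(t):=\frac{\mathbb E\,\mathrm{Gr}(G[S_t])}{(t/n)^2\,|E|}\in[1/2,1].$$

## 2 Size generalization for greedy partitioning

A *partitioning objective* assigns to each labeling of $V$ by a finite set $\mathcal L$ the value
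$$\sum_{u<v}\big(c_{uv}+w_{uv}\,\mathbb 1[u\text{ and }v\text{ have the same label}]\big).$$
Here $w$ is real and symmetric, with zero diagonal. Max-cut has two labels, with $c_{uv}=1$ and $w_{uv}=-1$ on the edges. Greedy gives each arriving vertex a label that maximizes the value so far.

Let $\mathrm{val}(t)$ be $(n/t)^2$ times Greedy's expected value on the instance induced by $S_t$. Put $\|w\|:=\sum_u(\sum_v w_{uv}^2)^{1/2}$.

**Theorem 2.1.** *For every partitioning objective there is a function $R\ge0$ such that, for all $0<t\le t'\le n$,*
$$\Big|\mathrm{val}(t')-\mathrm{val}(t)-\int_{t/n}^{t'/n}\frac{R(p)}{p^3}\,dp\Big|\le\pi\|w\|\Big(\sqrt{n/t}-\sqrt{n/t'}\Big).$$
*In particular, a graph of average degree $\bar d$ has $g_G(t')\ge g_G(t)-2\pi/\sqrt{\bar d\,t/n}$.*

*Proof sketch.* The run on a sample is a prefix of the run on the full instance. We compare the label that a waiting vertex would take now with the average of the labels it would have taken earlier. The current choice is at least as good, and $R$ is this regret. The remaining terms are controlled by orthogonal martingales. Appendix A has the full proof. ∎

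The order of the error is optimal. In $G(n,1/2)$, the $i$th vertex sees an expected imbalance of $\Omega(\sqrt i)$, so Greedy cuts a $1/2+\Omega(t^{-1/2})$ fraction on the sample. With high probability, no cut of the full graph exceeds $1/2+O(n^{-1/2})$.

Good performance on a sample is therefore a valid certificate. The next section shows that poor performance is not.

## 3 Max-cut

### 3.1 Scaling curves

**Theorem 3.1.** *For every $\eta>0$ there is $c>0$ with the following property. For every $n\ge1/c$ and every nondecreasing $\varphi:(0,\infty)\to[1/2,1]$, some simple graph $G$ with $n$ vertices and at least $cn^2$ edges satisfies*
$$\varphi(ct)-\eta\le g_G(t)\le\varphi(t)+\eta\qquad\text{for all }t\in[1/c,\,n].$$

*Proof sketch.* It suffices to build a graph whose curve jumps from $1/2$ to $1$ near a chosen size $\tau$, and then take disjoint unions.

Almost all edges belong to a random bipartite graph of small constant density, the *payload*. A weak control signal orients its two halves inconsistently before Greedy can find the bipartition. Half of its edges then stay uncut.

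The control graph contains *clocks*, in which a $t^{-1/3}$ fraction of the first $t$ vertices take a minority side. This fraction exceeds the sampling noise, so *gates* can detect when it falls below $\tau^{-1/3}$. They then reverse the signal on one half of the payload, and from then on almost every new edge is cut. Appendix B has the full proof. ∎

**Corollary 3.2.** *The Greedy theorem of [7] is false.*

*Proof.* Take $\eta=1/8$, and let $\varphi$ jump from $1/2$ to $1$ at $cn$. For large $n$ and $t=\lceil\sqrt n\rceil$,
$$n^{-2}\,\mathrm{Gr}(G)-t^{-2}\,\mathbb E\,\mathrm{Gr}(G[S_t])\ge c/4.$$
The theorem in [7] samples exactly $t$ vertices. The two kinds of sample can be coupled as prefixes of one random order, so their expected cuts differ by $O(t^{3/2})$. The gap is thus bounded away from zero, whereas the claimed bound is $O(n^{-1/4})$. ∎

### 3.2 Arbitrary predictors

**Theorem 3.3.** *For every $\eta>0$ there is $c>0$ such that, for all large $n$, the following exist:*

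- *a graph $G$ with $n$ vertices, at least $cn^2$ edges, and $g_G(n)\le1/2+\eta$;*
- *at least $cn^2/\log^6n$ pairwise disjoint sets $F$ of non-edges, each of size at most $c^{-1}\log^6n$, with $g_{G+F}(n)\ge1-\eta$.*

*Consequently, for every $a\in[1,2)$, an algorithm that outputs a number in $[\mathrm{Gr}(G)/a,\ \mathrm{Gr}(G)]$ with probability $2/3$ needs $\Omega(n^2/\log^6n)$ adjacency queries, even on graphs with $\Omega(n^2)$ edges.*

*Proof sketch.* We place a tree of vertex blocks between the gates and the payload. Its leaves have $\Theta(\log^3n)$ vertices, and block sizes double toward the root. The gates hold the tree in a fixed state for the first $\Theta(n/\log n)$ arrivals. After that, each block is stable against noise but flips if one of its children flips. A small biclique $F$ attached to any leaf starts a cascade, which reaches the payload before the run ends. ∎

Half the number of edges approximates $\mathrm{Gr}(G)$ within a factor 2, and on dense graphs this number can be estimated with $O(1)$ queries. So the query complexity jumps from constant to nearly quadratic at exactly the factor 2. In particular, a predictor that beats this factor from an induced subgraph needs $\Omega(n/\log^3n)$ vertices, however they are chosen.

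### 3.3 Selecting between Greedy and GW

GW applies hyperplane rounding to an optimal solution of the max-cut semidefinite program (SDP). The next theorem holds whichever optimal solution is used.

**Theorem 3.4.** *There is an absolute constant $c>0$ such that the following holds for all large $n$. Suppose a procedure, given any $n$-vertex graph, names one of Greedy and GW. Suppose that with probability $2/3$ the expected cut of its choice is within $cn^2$ of the better one. Then it makes at least $cn^2/\log^6n$ adjacency queries.*

*Proof sketch.* GW does well on all the graphs of Theorem 3.3, because they are nearly bipartite. We add a fixed component on which Greedy has a known advantage. GW then wins when $F$ is absent, and Greedy wins when $F$ is present. ∎

## 4 Conclusion

For Greedy on dense graphs, monotonicity always holds and is the only constraint on the scaling curve. A subsample can certify that Greedy is good enough. It cannot in general certify that a more expensive algorithm is needed, even if the measured curve is flat across almost all scales.

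Our constants are very small, so the results do not conflict with the experiments in [7]. They show that an explanation of those experiments must use properties of the inputs. By Theorem 2.1, the property needed is that the remaining regret integral is small. It would be useful to find broad graph classes where this holds, and to decide whether the logarithm in Theorem 3.3 can be removed.

# Appendix

## A Omitted proofs from Section 2

*Proof of Theorem 2.1.* Give the vertices independent uniform arrival times in $[0,1]$, and run Greedy in that order. The run up to time $p$ is distributed as a run on $S_{pn}$. At time $p<1$ define:

- $x_u\in\mathbb R^{\mathcal L}$, the indicator vector of $u$'s label, or $0$ if $u$ has not arrived;
- $h_u=\sum_vw_{uv}x_v$;
- $b_u$, the distribution of the label that Greedy picks from the scores $h_u$, and $B_u=\int_0^pb_u$;
- $r_u=\mathbb 1[u\text{ has not arrived}]/(1-p)$, $\ y_u=r_uB_u$, and $z_u=x_u-y_u$.

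Vertex $u$ arrives at rate $r_u$, and $r_u$ is a martingale of mean 1. Hence $x_u-\int r_ub_u$ and $y_u-\int r_ub_u$ are martingales, and so is $z_u$.

The processes $x_u,y_u,z_u,r_u$ have finite variation, are bounded on $[0,p]$, and jump only when $u$ arrives. Distinct vertices almost surely arrive at distinct times. The ordinary product rule therefore applies to processes of distinct vertices, and a product of their martingales is a martingale.

Write $Q(x,y)=\mathbb E\sum_{u,v}w_{uv}\langle x_u,y_v\rangle$ and $\Phi(p)=Q(x,x)/2$. Then $\mathrm{val}(pn)=\sum_{u<v}c_{uv}+\Phi(p)/p^2$, and the product rule gives $\Phi'=\mathbb E\sum_ur_u\langle b_u,h_u\rangle$. Define
$$R(p):=p\Phi'-Q(y,x)=\mathbb E\sum_ur_u\langle p\,b_u-B_u,\,h_u\rangle.$$
This is nonnegative, because $b_u$ is supported on the largest coordinates of $h_u$ and $B_u/p$ is a probability vector. Since $Q(y,x)=2\Phi-Q(x,z)$,
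$$\big(\Phi/p^2\big)'=\big(R-Q(x,z)\big)/p^3.\tag{1}$$

It remains to bound $Q(x,z)$. By the product rule,
$$\frac{d}{dp}Q(x,z)=\sum_u\mathbb E\Big[r_u\Big\langle b_u,\sum_vw_{uv}z_v\Big\rangle\Big].$$
For distinct $u,v,v'$, the process $r_u\langle z_v,z_{v'}\rangle$ is a martingale of mean 0. Also $\|z_v\|_2^2\le\mathbb 1[v\text{ has arrived}]+p^2r_v^2$. The right side is independent of $r_u$ for $u\ne v$, and has mean $p/(1-p)$. Thus
$$\mathbb E\Big[r_u\Big\|\sum_vw_{uv}z_v\Big\|_2^2\Big]\le\frac p{1-p}\sum_vw_{uv}^2.$$
Cauchy–Schwarz, with $\mathbb Er_u=1$ and $\|b_u\|_2\le1$, now gives
$$|Q(x,z)|\le\|w\|\int_0^p\sqrt{\frac s{1-s}}\,ds\le\|w\|\,p^{3/2}\int_0^1\sqrt{\frac s{1-s}}\,ds=\frac\pi2\|w\|\,p^{3/2}.$$
Integrating (1) proves the first claim, and the case $t'=n$ follows by continuity. For max-cut, use $\|w\|\le n\sqrt{\bar d}$ and $|E|=n\bar d/2$. ∎

## B Omitted proofs from Section 3

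### B.1 The construction

We describe a random graph and fix one outcome in Section B.6.

A *block* $X$ is an interval of *types*, and its *mass* $|X|$ is its length. There are two *layers*, $\sigma=\pm1$. Each layer carries an independent Poisson process of unit intensity on $\{\text{types}\}\times(0,\infty)$. A point $(\theta,t)$ is a vertex with type $\theta$ and arrival time $t$. The graph $G$ consists of the vertices that arrive by time $m$.

Edges will not depend on arrival times. Given $G$, the times are therefore independent and uniform on $(0,m]$. The run up to time $t$ is a run of Greedy on a sample taken with probability $t/m$. In Sections B.1–B.5, $t$ always denotes time.

The *opinion* of a vertex is its layer times its side, where the sides are $\pm1$. Its *field* is the sum of the opinions of its earlier neighbors in the other layer, minus the corresponding sum in its own layer. Greedy gives each vertex the sign of its field as its opinion, and uses its coin if the field is zero. An edge between the layers is cut exactly when the two opinions agree.

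To *join* two blocks is to add all edges between them that cross the layers. To *join them negatively* is to add all edges between them that stay within a layer. The graph has the following parts.

1. **Core.** This block has mass $A$. It is joined to itself and to every block designated a *reference block*. To give some blocks the *bias* $+\mu$ (or $-\mu$) is to create one new reference block of mass $\mu$ and join it (negatively) to all of them.

2. **Tree.** The tree has levels $0,\dots,2k$, with $k\ge1$. Each node at level $j$ is a block of mass $\alpha2^{-j}$, joined to its children. Nodes at levels $j<k$ have one child, and nodes at levels $k\le j<2k$ have four. There are $4^k$ leaves.

3. **Outputs.** The blocks $O_+$ and $O_-$ have mass $\gamma\le\alpha/2$. The first is a reference block. The second is joined to the root and counts as its parent. For a tree block $X$, let $d_X$ be the total mass of its parent and children. Give $X$ the bias $-d_X$.

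4. **Gates.** Each tree block $X$ has a gate of mass $2d_X$. This gate is joined to $X$ and to all the clocks below, and it has bias $+|X|$. The gates also share the two biases $-\ell$ and $+\tau^{-1/3}$. Let $e$ be the total mass of the gates.

5. **Clocks.** There are $\ell$ clocks, each of mass 1. Each is joined to itself, has its own bias $-1$, and has its own reference block of mass 3, called its *ramp*. A clock vertex at position $\theta\in[0,1]$ is joined to the part $[0,3\theta]$ of the ramp. The clocks also share the bias $+e$.

6. **Sources.** There are $4^k$ reference blocks of mass $\alpha4^{-k}$. A *trigger* is the set of edges that would join one source to one leaf. The $16^k$ triggers are disjoint sets of non-edges. We run Greedy on $G$ with at most one trigger added.

7. **Payload.** The blocks $P_+$ and $P_-$ have mass $\Lambda/2$. Each pair of payload vertices in different layers is an edge with probability $\Gamma/\Lambda^2$. Each pair in different layers from $P_+\times O_+$ or $P_-\times O_-$ is an edge with probability $\alpha/(4\Lambda)$. These choices are independent.

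Every tree block has $|X|/2\le d_X\le4|X|$, and leaves have $d_X=2|X|$. The tree has total mass at most $4\alpha$.

The *small* blocks are the tree blocks, outputs, gates and sources, together with the biases $-d_X$, $+|X|$ and $+e$. Their total mass is at most $90\alpha$. The *control* blocks are all blocks other than the core and the payload. For $\alpha\le1/90$ and $\tau\ge1$, their total mass is at most $6\ell+2$. We lay them out in one interval, with the clocks consecutive and the gates consecutive.

Let $N_t(X)$, $\mathrm{pos}_t(X)$ and $\mathrm{neg}_t(X)$ count the vertices, the positive vertices and the negative vertices of $X$ that arrive in one layer by time $t$. Every estimate below is asserted for both layers. In a formula for a field, each count refers to the layer that contains the relevant neighbors.

### B.2 Constants and good events

Fix a small $\delta>0$. We choose $\ell,T,\alpha,\gamma,A,\Gamma,\Lambda$ in this order, depending only on $\delta$.

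**Lemma B.1.** *Fix $B>0$, and let $\mathcal R\subseteq[0,B]\times(0,\infty)$ be measurable. Consider the event that, for all intervals $I$ and all $t\ge T$, the number of Poisson points in $\mathcal R\cap(I\times(0,t])$ is within $t^{3/5}$ of its mean. Its probability tends to 1 as $T\to\infty$, uniformly in $\mathcal R$.*

*Proof.* At an integer time $j$, consider the $O(j)$ intervals $[0,i/j]$. By Chernoff's bound, each count is within $j^{3/5}/8$ of its mean, except with probability $\exp(-\Omega(j^{1/5}))$. Take a union bound over $j\ge T-1$. The count of any initial interval at time $t$ lies between two of these counts, at times $\lfloor t\rfloor$ and $\lceil t\rceil$, whose means differ by $O(1)$. Every interval is a difference of two initial intervals. ∎

Define
$$U(t)=37\,T\,t^{2/3}-34\,t^{3/5},\qquad L(t)=t^{2/3}+34\,t^{3/5}.$$
In each clock, with $\theta\in[0,1]$, define the regions
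$$\mathcal R_U=\{(\theta,t):t>T,\ 3\theta t\le2U(t)+5t^{3/5}\},$$
$$\mathcal R_L=\{(\theta,t):t>1,\ 3\theta t\le2L(t)-5t^{3/5}\}.$$
The upper limits on $\theta$ are the derivatives of $U(t)-t^{3/5}$ and $L(t)+t^{3/5}$, respectively. The second exceeds 1 only for bounded $t$. So for a large absolute constant $K$, the areas up to time $t$ satisfy
$$\mathrm{area}_t(\mathcal R_U)\le U(t)-t^{3/5}-2T,\qquad\mathrm{area}_t(\mathcal R_L)\ge L(t)+t^{3/5}-K,\tag{2}$$
for $t\ge T\ge1$ and $t\ge1$, respectively.

Call a clock *lucky* if both of the following hold in both layers.

- Exactly one vertex of its own bias block arrives in $(0,1/2]$, and exactly $10K$ clock vertices arrive in $(1/2,1]$. No other vertex of the clock, its own bias block or its ramp arrives by time 1.
- For all $t\ge1$, the numbers of arrivals during $(1,t]$ in $\mathcal R_L$ and in each subinterval of these three blocks are within $t^{3/5}+K$ of their means.

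If the integer $K$ is large, the second condition has probability at least $1/2$: Lemma B.1 handles large $t$, and $K$ absorbs bounded $t$. The two conditions are independent. So each clock is lucky with an absolute positive probability, independently of the others.

We now choose constants so that each of the following events has probability at least $1-\delta$.

- **(G1)** Some clock is lucky. This fixes $\ell$.
- **(G2)** For all $t\ge T$, every interval $I$ of control types has $|N_t(I)-|I|t|\le t^{3/5}$, and the count in each clock's region $\mathcal R_U$ is within $t^{3/5}$ of its mean. Lemma B.1, which is uniform in the region, provides $T>1$.
- **(G3)** No vertex of a small block arrives before time $T$. This fixes $\alpha$.
- **(G4)** Every output vertex arrives at a time $t$ with $\alpha t/4>23t^{3/5}$, and has at most $\alpha t/4$ earlier payload neighbors.

For (G4), the number of earlier payload neighbors is Poisson with mean $\alpha t/8$. The expected number of violating vertices is therefore $4\gamma$ times a finite integral that depends only on $\alpha$. This fixes $\gamma$.

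**Lemma B.2.** *If $A$ is large, then with probability $1-O(\delta)$ all reference vertices have the same opinion, whichever trigger is present, if any. That opinion is determined by the arrivals and coins of the core.*

*Proof.* For a constant $B$, with probability $1-\delta$ at most $Bt$ control vertices arrive by time $t$, for all $t$. In particular, none arrives before time $1/B$. Until then the core evolves alone.

Let $a_+$ and $a_-$ be the sums of opinions in the two layers of the isolated core. An arrival copies the sign of the other layer's sum whenever that sum is nonzero. Hence $a_+a_-\ge0$ always. Once the product is positive, all later arrivals share its factors' sign. From any state, two more arrivals make it positive with probability at least $1/4$. So with probability $1-\delta$ this happens within a constant number $J$ of arrivals.

Take $A$ so large that, with probability $1-\delta$, each layer of the core has more than $2J+(B+1)t$ arrivals by time $t$, for all $t\ge1/(2B)$. By (G4), a core or reference vertex arriving at time $t$ has at most $(B+1)t$ earlier neighbors outside the core. By induction, the core determines its opinion. ∎

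Swapping the names of the layers negates all opinions. We may therefore assume:

- **(G5)** All reference vertices are positive.

Put $\Gamma=6(A+6\ell+2)^2/\delta$, and define
$$t_0=(74\ell T+5)^3\tau,\qquad t_*=4\cdot33^3\,k\,t_0=:C_1k\tau.$$
We use two regimes, each with an error function $\omega$.

- **Regime I.** Here $k=1$, $\tau$ is any number above a large constant, and $\omega(t)=t/100$.
- **Regime II.** Here $k$ is the largest integer with $4^k\le m/(C_2\log^3m)$, where $C_2$ is a large constant. We take $\tau=\delta m/(10C_1k)$ and $\omega(t)=\tau/100$.

The last event for the control blocks is the following.

- **(G6)** Every small block $Y$ has $|N_t(Y)-|Y|t|\le|Y|\,\omega(t)$ for $\tau/10\le t\le m$.

In Regime I, the masses of small blocks are bounded below, so (G2) implies (G6). In Regime II, for large $m$ each small block has $|Y|\ge\alpha C_2\log^3(m)/m$. By the maximal form of Chernoff's bound, a given block and layer fail with probability at most $2\exp(-|Y|\tau^2/(3\cdot10^4m))$. Since $k\le\log m$, this is at most $2m^{-2}$ when $C_2$ is large. There are $O(m)$ blocks, so (G6) has probability $1-o(1)$.

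Sections B.3 and B.4 are deterministic and assume (G1)–(G6).

### B.3 Clocks and gates

**Lemma B.3.** *For $t\ge T$, every clock $C$ has $\mathrm{neg}_t(C)\le U(t)$. A lucky clock also has $\mathrm{neg}_t(C)\ge L(t)$, provided that no positive gate vertex has arrived before time $t$.*

*Proof.* The neighbors of a clock vertex $(\theta,t)$ lie in five intervals: its clock, its own bias, part of its ramp, the gates, and the bias $+e$. For $t>T$, (G2) shows that its field is at least
$$3\theta t-2\,\mathrm{neg}_t(C)-5t^{3/5}.$$
Suppose that all earlier negative vertices of $C$ that arrived after time $T$ lie in $\mathcal R_U$. Then (2), (G2) and $N_T(C)\le2T$ give $\mathrm{neg}_t(C)\le U(t)$. The field is therefore positive unless $(\theta,t)\in\mathcal R_U$. Induction over arrivals proves the first claim.

In a lucky clock, the first $10K$ vertices of each layer have negative fields. Let $q_t$ count the negative vertices that arrive in $(1,t]$. The gates and the bias $+e$ contribute nothing before time $T$, by (G3). While all gates are negative, they contribute at most $2t^{3/5}$ afterwards. So the field of $(\theta,t)$, for $t>1$, is at most
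$$3\theta t-2q_t+5t^{3/5}-7K.$$
If all earlier vertices in $\mathcal R_L$ are negative, then $q_t\ge L(t)-2K$ by (2). The field is then negative for $(\theta,t)\in\mathcal R_L$. By induction, $\mathrm{neg}_t(C)=10K+q_t\ge L(t)$. ∎

**Lemma B.4.** *All gate vertices arriving by time $\tau$ are negative, and all those arriving after time $t_0$ are positive. For $t\le\tau$, every tree block $X$ has $\mathrm{pos}_t(X)\le11t^{3/5}$.*

*Proof.* By (G2) and (G3), a vertex in the gate of $X$ that arrives at time $t$ has field within $5t^{3/5}$ of
$$\tau^{-1/3}t-2\sum_{\text{clocks }C}\mathrm{neg}_t(C)+2\,\mathrm{pos}_t(X).\tag{3}$$
By Lemma B.3, the field is at least $\tau^{-1/3}t-(74\ell T+5)t^{2/3}$. This is positive for $t>t_0$.

Now suppose that no positive gate vertex has arrived before time $t\le\tau$. Consider a vertex of $X$ arriving at a time $s\le t$. Its neighbors lie in at most seven blocks. Up to the errors in (G2):

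- its gate and bias together contribute $-3d_Xs$;
- its parent and children contribute at most $d_Xs$;
- a trigger contributes at most $d_Xs/2$.

So it can be positive only if $\frac32d_Xs\le7s^{3/5}$. In that case $N_s(X)\le2d_Xs+s^{3/5}\le11s^{3/5}$. Hence $\mathrm{pos}_t(X)\le11t^{3/5}$.

By (3) and the lucky clock, a gate vertex arriving at time $t$ has field at most $t^{2/3}-2L(t)+27t^{3/5}<0$. Induction over arrivals completes the proof. ∎

### B.4 The tree

**Lemma B.5.**

*(a) All vertices of $O_-$ arriving by time $\tau$ are negative.*

*(b) In Regime II with no trigger, all vertices of $O_-$ arriving by time $m$ are negative.*

*(c) In either regime, with any trigger, all vertices of $O_-$ arriving in $(t_*,m]$ are positive.*

*Proof.* (a) Suppose the root has $\mathrm{pos}_t\le11t^{3/5}$. By (G2) and (G4), a vertex of $O_-$ arriving at time $t$ then has field at most $-\alpha t+23t^{3/5}+\alpha t/4<0$. Apply Lemma B.4.

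(b) Let $X$ be a tree block, and write $d=d_X$. For $\tau/10\le t\le\tau$, (G6) bounds the field in $X$ by $-2dt+4d\omega<0$. So every tree block $Y$ has $\mathrm{pos}_\tau(Y)\le N_{\tau/10}(Y)\le0.11|Y|\tau$.

Let $\tau<t\le m$, and suppose that no positive vertex of the tree or of $O_-$ has arrived in $(\tau,t)$. Adding the contributions of the gate, the bias, and the parent and children, the field in $X$ is at most
$$2d(t-2\tau+3\omega)-d(t-\omega)+d(-t+\omega+0.22\tau)=-3.7\,d\tau<0.$$
The root still has $\mathrm{pos}_t\le11t^{3/5}$, so the field in $O_-$ is negative as in (a). Induction proves (b).

(c) Say that a block is *on from $u$* if all its vertices arriving in $(u,m]$ are positive. Suppose a child $Y$ of $X$ is on from $u\ge t_0$. Note that $d/8\le|Y|\le d$. For $u<t\le m$, with $\omega=\omega(t)$, the field in $X$ is at least
$$2d(t-2t_0-3\omega)-2d(t+\omega)+2|Y|(t-u-2\omega)\ \ge\ d\Big(\frac{t-u}4-4t_0-12\omega\Big).\tag{4}$$
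For the triggered leaf, the source contributes at least $d(t-\omega)/2$ in place of the last term on the left. The right side of (4) is then a valid lower bound with $u=t_0$.

In Regime I, the right side of (4) is positive for $t>33u$. In Regime II, it is positive for $t>u+17t_0$. Apply this to the $2k+1$ blocks on the path from the triggered leaf to the root. In both regimes, the root is on from $33^3kt_0=t_*/4$.

For $t_*<t\le m$, the root therefore contributes at least $\alpha t/2-3t^{3/5}$ to the field in $O_-$. By (G4), that field is positive. ∎

### B.5 The payload

In the *ideal run*, all of $O_+$ is declared positive and all of $O_-$ negative. Payload vertices follow Greedy with their own coins. This run does not depend on the trigger.

Put $\beta=\alpha\gamma/4$, and use the rescaled time $s=t/\Lambda$. On average, a payload vertex arriving at rescaled time $s$ has $\Gamma s$ earlier neighbors in the payload and $\beta s$ in the outputs. Call it *obedient* if all of the following hold:

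- in the ideal run, its payload neighbors contribute at most $\beta s/4$ to its field in absolute value;
- it has at least $3\beta s/4$ output neighbors that arrived in $(t/10,t)$;
- it has at most $\beta s/4$ output neighbors that arrived by time $t/10$.

On (G1)–(G6), obedient vertices have two properties in the true run.

- **(P1)** As long as $O_-$ has only negative vertices, the true and ideal runs agree on the payload. Obedient vertices of $P_\pm$ then have opinion $\pm$.
- **(P2)** With any trigger, every obedient vertex arriving in $[10t_*,m]$ is positive.

To see (P2), note that every edge at a payload vertex crosses the layers. Its opinion is thus a nondecreasing function of its neighbors' opinions. By induction, true opinions dominate ideal ones. By Lemma B.5(c), the true field is then at least $-\beta s/4+3\beta s/4-\beta s/4>0$.

Call a payload vertex *exceptional at time $t$* if it arrives by time $t$ and either is disobedient or arrives before time $\delta t$.

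**Lemma B.6.** *There is a constant $s_0\ge1$ such that, for all large $\Lambda$, the following event has probability at least $1-\delta$.*

- ***(G7)*** *For every $t\ge\Lambda s_0/\delta$, at most $6\delta\Lambda t$ vertices are exceptional at time $t$.*

*Proof.* Condition on the core, which fixes the names of the layers and is independent of the payload and output arrivals. A tied vertex in layer $\sigma$ has mean opinion $\sigma\kappa$, for some $\kappa\in[-1,1]$. Let $\epsilon=\min\{\delta,\beta/(10\Gamma)\}$. Below, $o(1)$ denotes convergence to 0 in probability as $\Lambda\to\infty$ with $s_0$ fixed, uniformly over the stated range of $s$.

Let $M^\sigma_s$ be $\Lambda^{-2}$ times the sum of ideal opinions in layer $\sigma$ of the payload at rescaled time $s$. Each layer receives vertices at rate $\Lambda^2$ in rescaled time. Thus $M^\sigma_s$ equals $\int_0^sD^\sigma$ plus a martingale of variance at most $s/\Lambda^2$. Here $D^\sigma_s$ is the mean opinion of a vertex arriving at $s$, given the past.

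By Doob's inequality on dyadic intervals, this martingale is $o(1)(1+s)$ on $[0,\infty)$. The same holds for the martingale part of the normalized count of disobedient vertices. Likewise, in each layer the payload count is $\Lambda^2(s+o(1)(1+s))$, and each output count is $\Lambda(\gamma s+o(1)(1+s))$.

*Early phase: $s\le s_0$.* Given the past, the numbers of positive payload neighbors, negative payload neighbors and output neighbors of a new vertex in a given block are independent binomials. Its block is $P_+$ or $P_-$ with equal probability. By Poisson approximation, its field in layer $\sigma$ is within $o(1)$ in total variation of $H_s(M_s^{-\sigma})$, where
$$H_s(\mu)=\mathrm{Poi}\big(\Gamma(s+\mu)/2\big)-\mathrm{Poi}\big(\Gamma(s-\mu)/2\big)\pm\mathrm{Poi}(\beta s).$$
The sign is fair, all terms are independent, and $\mu$ is clipped to $[-s,s]$.

Let $\psi_s(\mu)=\mathbb E\,\mathrm{sgn}\,H_s(\mu)$ and $\chi_s(\mu)=\Pr[H_s(\mu)=0]$. Both functions are $2\Gamma$-Lipschitz in $\mu$. The first is odd and nondecreasing. The second is even, and it is at most the largest atom of $\mathrm{Poi}(\beta s)$, hence at most $(\beta s)^{-1/2}$. We have
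$$D^\sigma_s=\psi_s(M^{-\sigma}_s)+\sigma\kappa\,\chi_s(M^{-\sigma}_s)+o(1).$$
It follows that $|D^+_s+D^-_s|\le4\Gamma|M^+_s+M^-_s|+o(1)$. Grönwall's inequality gives $M^+_s+M^-_s=o(1)$ on $[0,s_0]$.

Consequently $D^\sigma_s=-\psi_s(M^\sigma_s)+\sigma\kappa\chi_s(M^\sigma_s)+o(1)$, and the first term points toward 0. Integrating from the last zero of $M^\sigma$ gives $|M^\sigma_{s_0}|\le2\sqrt{s_0/\beta}+o(1)$. This is at most $\epsilon s_0/4$ if $s_0$ is large.

*Late phase: $s\ge s_0$.* Stop at the first such $s$ at which $|M^\sigma_s|>\beta s/(8\Gamma)$ for some $\sigma$. Before that time, the payload's contribution to a new field has conditional mean at most $\beta s/8$ in absolute value, and variance at most $2\Gamma s$. The two counts of output neighbors in the definition of obedience are binomial, with means $(0.9+o(1))\beta s$ and $(0.1+o(1))\beta s$.

By Chebyshev's inequality, a new vertex of either block is disobedient with conditional probability $O(1/s)$, where the constant does not depend on $\Lambda$ or $s_0$. This is at most $\epsilon/2$ if $s_0$ is large. Obedient vertices of the two blocks have opposite opinions, so $|D^\sigma_s|\le\epsilon/2$.

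With probability tending to 1, we thus have $|M^\sigma_s|\le\epsilon s<\beta s/(8\Gamma)$ up to and including the stopping time. So the process never stops. Each layer then has at most $\epsilon\Lambda^2s\le\delta\Lambda t$ disobedient arrivals in $(s_0,s]$. If $\delta t\ge\Lambda s_0$, each layer also has at most $2\delta\Lambda t$ arrivals before time $\delta t$. This proves (G7). ∎

Fix such a $\Lambda$.

### B.6 Proofs of Theorems 3.1 and 3.3

Let $\mathcal G$ be the intersection of (G1)–(G7). It has probability $1-O(\delta)$, and it does not depend on the choice of trigger.

Fix a time $t\in[\Lambda s_0/\delta,\,m]$. Call a payload vertex that has arrived by time $t$ *bad* if it is exceptional at time $t$ or if $\mathcal G$ fails. By (G7) and Cauchy–Schwarz, the expected number of bad vertices is $O(\sqrt\delta)\Lambda t$.

At time $t$, degrees within the payload are Poisson with mean $\lambda=\Gamma t/\Lambda\ge1$. Their squares therefore have expected sum at most $4\Lambda t\lambda^2$. Let $Z_t$ count the payload edges present at time $t$ that have a bad endpoint. By Cauchy–Schwarz again,
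$$\mathbb EZ_t=O(\delta^{1/4})\,\Lambda t\lambda=O(\delta^{1/4})\,\Gamma t^2,\tag{5}$$
with an absolute implied constant.

As $m\to\infty$, Chebyshev's inequality shows that the following hold with probability tending to 1, uniformly in $\tau$ and $k$:

- $G$ has $O(m)$ vertices;
- it has $(1+o(1))\Gamma m^2$ payload edges, of which $(1/2+o(1))\Gamma m^2$ run between $P_+$ and $P_-$;
- it has at most $\delta\Gamma m^2$ other edges, even with a trigger, by the choice of $\Gamma$.

In Regime II, (G6) also gives $O(\log^3m)$ vertices in each leaf and each source.

Choose at most two times $t$. By Markov's inequality, we can fix a graph $G$ that has all these properties and satisfies (5), with a larger constant, conditionally on $G$ at the chosen times.

Let $f(t)$ be the expected number of cut edges at time $t$, divided by the expected number of edges present. This is the scaling curve at sampling probability $t/m$. Each edge of $G$ is present at time $t$ with probability $(t/m)^2$. At a chosen time $t$, we obtain two conclusions.

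- **Low.** Suppose Lemma B.5 keeps $O_-$ negative up to time $t$. By (P1), every edge between $P_+$ and $P_-$ with no bad endpoint is uncut. Hence $f(t)\le1/2+O(\delta^{1/4})$.
- **High.** Suppose a trigger is present and $t\ge10t_*/\delta$. By (P2), every payload edge with no bad endpoint is cut. Hence $f(t)\ge1-O(\delta^{1/4})$, for every trigger.

*Proof of Theorem 3.3.* Use Regime II, with $\delta$ small in terms of $\eta$. Take $m$ to be a small constant times $n$, and pad $G$ to $n$ vertices with isolated vertices.

Choose the time $t=m=10t_*/\delta$. By Lemma B.5(b), the low conclusion holds for $G$. The high conclusion holds for $G+F$, for every trigger $F$. There are $16^k=\Omega(n^2/\log^6n)$ triggers, each with $O(\log^6n)$ edges.

If $\eta$ is small in terms of $a$, no output is valid for both $G$ and $G+F$. Run an algorithm with $q$ queries on $G$, and draw $F$ uniformly at random. The algorithm queries a pair in $F$ with probability at most $q/16^k$. Otherwise it behaves identically on $G+F$. Success with probability $2/3$ on both inputs therefore requires $q\ge16^k/3$. ∎

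**Lemma B.7.** *For every $\eta\in(0,1/2)$ there are $\Gamma\ge1$ and $C\ge2$ with the following property. For all $m,\tau\ge C$, some graph with at most $Cm$ vertices and $(1\pm\eta)\Gamma m^2$ edges has $f\le1/2+\eta$ on $[C,\min\{\tau,m\}]$ and $f\ge1-\eta$ on $[C\tau,m]$.*

*Proof.* Use Regime I with one trigger added. Choose the time $\min\{\tau,m\}$, and also the time $10C_1\tau/\delta$ if it is at most $m$. For small $\delta$, the low and high conclusions hold at these respective times with error $\eta/2$.

The graph has average degree $\Omega(m)$. So Theorem 2.1 gives $f(t')\ge f(t)-O(t^{-1/2})$ for $t\le t'$, with a constant that depends only on $\delta$. For large $C$, this extends the two bounds to the stated ranges. ∎

*Proof of Theorem 3.1.* We may assume $\eta<1/2$. Take $C$ from Lemma B.7, and set
$$J=\lceil1/\eta\rceil,\qquad m=\frac n{CJ},\qquad c=\frac1{C^3J}.$$
For $j=1,\dots,J$, let $n_j=\inf\{t:\varphi(t)\ge1/2+j/(2J)\}\in[0,\infty]$. Let $\tau_j$ be $n_j/(CJ)$ clipped to $[C,m]$. Let $G$ be the disjoint union of the graphs of Lemma B.7 for $\tau_1,\dots,\tau_J$, padded to $n$ vertices. It has at least $cn^2$ edges.

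A sample size $t\in[1/c,n]$ corresponds to the time $u=t/(CJ)\in[C^2,m]$. The value $g_G(t)$ is an average of the $J$ values $f(u)$, with weights $(1\pm O(\eta))/J$.

If $n_j\le ct$, then $u\ge C\tau_j$, so component $j$ has $f(u)\ge1-\eta$. This holds for at least $2J(\varphi(ct)-1/2)-1$ indices.

If $n_j\ge t$, then $u\le\tau_j$, so component $j$ has $f(u)\le1/2+\eta$. This fails for at most $2J(\varphi(t)-1/2)$ indices.

All values lie in $[1/2,1]$. Therefore $\varphi(ct)-O(\eta)\le g_G(t)\le\varphi(t)+O(\eta)$. Rescaling $\eta$ completes the proof. ∎

### B.7 Proof of Theorem 3.4

Let $H$ be the complement of three disjoint paths, each on $b$ vertices. For unit vectors $v_i$, its SDP objective is
$$\frac14\Big(9b^2-\Big\|\sum_iv_i\Big\|^2-\sum_{ij\text{ a path edge}}\|v_i-v_j\|^2\Big).$$
The optimum $9b^2/4$ is attained exactly when each path has a single vector and these three vectors meet at $120^\circ$. Rounding cuts each of the $3b^2$ edges between different paths with probability $2/3$, and cuts no other edge. So GW's expected cut on $H$ is $2b^2$.

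On the other hand, $9b^2/4-O(b)\le|E(H)|/2\le\mathrm{Gr}(H)\le9b^2/4$. Greedy's advantage on $H$ is thus $b^2/4-O(b)$.

Take $G=(V,E)$ from Theorem 3.3, with $\eta=0.01$ and $\lfloor n/4\rfloor$ vertices. Put $b=\lfloor\sqrt{|E|}\rfloor$, add $H$ as a disjoint component, and pad to $n$ vertices. The expected cuts of both algorithms add over components, since an optimal SDP solution is optimal on each component.

The maximum cut of $G$ is at least $\mathrm{Gr}(G+F)-|F|\ge(0.99-o(1))|E|$. GW's expected cut is at least $0.878$ times the maximum cut [10]. With no trigger, GW therefore leads by at least
$$(0.878\cdot0.99-0.51-0.25-o(1))\,|E|>0.1\,|E|.$$
With any trigger, Greedy leads by at least $(0.25-0.01-o(1))|E|>0.1|E|$.

Since $|E|=\Omega(n^2)$, for small $c$ the procedure must distinguish $G$ from $G+F$. As in the proof of Theorem 3.3, this takes $\Omega(n^2/\log^6n)$ queries. ∎
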